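# Divergence of Haar sparsity regularization and the critical depth of unrolled ISTA: the case of limited-angle tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence analysis of ΨDONet, an unrolled network for limited-angle tomography, rests on that of the Iterative Soft Thresholding Algorithm (ISTA) for images with finitely many nonzero wavelet coefficients. We show that, in the Haar basis, this hypothesis cannot be weakened to bounded variation. In our setting the data are exact, the angular range is centered on a coordinate axis, and the number of pixels satisfies $1/\lambda\le p\le\infty$, where $\lambda$ is the regularization parameter.

We construct an image in $W^{1,1}$, Hölder continuous of every order below one, whose $\ell^1$-regularized reconstructions tend to infinity in $L^2$ as $\lambda\to0$. We then find the depth at which unrolled ISTA, started at zero with a fixed step, stops converging. As $\lambda\to0$ and $N\to\infty$, the $N$-layer network converges uniformly on the unit ball of $BV\cap L^\infty$ if and only if $N\lambda\log(1/\lambda)\to0$. From this depth up to $N=1/\lambda$, its worst-case error has exact order $\sqrt{N\lambda\log(1/\lambda)}$. Finally, for the indicator function of any ellipse inside the domain, the error of the minimizer is at least $c(\log(1/\lambda))^{-3/2}$ for small $\lambda$.

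## 1. Introduction

In limited-angle computed tomography (LA-CT), an image $u$ on $\Omega=(0,1)^2$ has to be recovered from the line integrals
$$
Ru(s,\omega)=\int_{\mathbb R}u(s\omega^\perp+t\omega)\,dt ,
$$
where the direction $\omega$ makes an angle at most $\Gamma\in(0,\pi/2)$ with a fixed coordinate axis. The operator $R$ is injective, but its inversion is severely ill-posed [8]. A common remedy is to penalize the wavelet coefficients $Wu$ [7, 12, 17]. For exact data $Ru^\dagger$ and an $\ell^1$ penalty, this means minimizing
$$
F(u)=\tfrac12\|R(u-u^\dagger)\|^2+\lambda\|Wu\|_{\ell^1}, \tag{1.1}
$$
which can be done by ISTA [7].

Bubba, Galinier, Lassas, Prato, Ratti and Siltanen [3] wrote ISTA for this problem as a convolutional network and proposed to learn the centers of its filters. The resulting architecture, ΨDONet, was developed further in [4]. Its convergence is proved by comparison with the parameters that reproduce ISTA, run long enough to approach the minimizer. The key estimates [3, Proposition 2.2 and Theorem 2.6] give an error $O(\delta)$ at noise level $\delta$, provided that $\lambda=c_0\delta$, the discretization is fine enough, and $Wu^\dagger$ has finite support.

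The images of interest do not satisfy the last assumption. The discretization hypothesis is illustrated in [3, Remark 2.3] by cartoon-like images in the Haar basis, and the experiments use ellipses. Such images have bounded variation, so their Haar coefficients lie in weak $\ell^1$ [6] and fail to be summable by at most a logarithm. One may therefore expect the convergence theorem to extend to bounded variation, perhaps with a slower rate.

The literature encourages this expectation. When $Wu^\dagger\in\ell^1$, injectivity alone gives convergence with a rate [9]. The *oversmoothing* case $Wu^\dagger\notin\ell^1$ has been treated for diagonal operators [11], and under conditions linking the data norm to a scale of spaces adapted to the penalty [5, 14, 16]. Similar links underlie the recent results on sparse tomography in [1, 18]. For complete data they come from Sobolev estimates, whereas with a missing wedge $\|Ru\|$ dominates no Sobolev norm. To our knowledge, convergence for images of bounded variation has been neither proved nor disproved in LA-CT. The closest negative results we know are Seidman's example for unregularized least-squares projection [19] and Frikel's theorem that curvelet regularization sets the invisible coefficients to zero [10].

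In this paper we show that the extension is false, and we measure by how much. We use the Haar basis with $p\ge1/\lambda$ pixels, and we write $n=\log_2(1/\lambda)$.

First, we construct a single image, in $W^{1,1}$ and in $C^\alpha$ for all $\alpha<1$, for which the $L^2$ error of the minimizer is at least $c\sqrt n/(\log n)^2$ for *every* small $\lambda$ (Theorem 4.1). No choice of $\lambda$ recovers this image, and the divergence persists under all the hypotheses of [3, Proposition 2.2] other than sparsity.

Second, we study the worst-case error of $N$ layers of ISTA on the unit ball of $BV\cap L^\infty$ (Theorem 4.4). For $\lambda\to0$ and $N\to\infty$, it tends to zero exactly when $N\lambda n\to0$. For $N\lambda n\ge1$ it is at least
$$
c\sqrt{n\min(1,N\lambda)},
$$
and this order is sharp if $N\le1/\lambda$ or $p\le\lambda^{-3/2}$. On this class, convergence therefore requires stopping well before the minimizer is reached.

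Third, for a single ellipse the error of the minimizer is at least $cn^{-3/2}$ (Theorem 5.1). This excludes every Hölder rate in $\lambda$.

The mechanism is the following. The Haar coefficients of a smooth function have about the same $\ell^1$ norm at every fine level. The data force the reconstruction to pay for variation in the visible direction $x_1$ on about $n/3$ levels. Variation in the other direction can be replaced by a staircase and is paid for on far fewer levels. The penalty thus acts like $\frac n{12}\|\partial_1u\|_{L^1}$, a quantity which decreases when the local median of $\partial_1u$ is subtracted. A faint texture with asymmetric slopes has a nonzero median, and subtracting it creates a thin, intense streak that the data barely see. The connection between Haar coefficients and total variation is classical [6, 20]. We need a directional form of it with a sharp constant.

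Our results are specific to the Haar basis. They concern the ISTA parameters on which the analysis of [3] is based, and give no lower bound for a trained network. They are asymptotic, and we have not optimized the constants.

Section 2 fixes the setting. Section 3 compares the Haar penalty with directional variation and builds the texture. The main theorems are proved in Section 4, and ellipses are treated in Section 5. Section 6 lists open questions, and the appendices prove two lemmas of Section 2.

## 2. Theoretical background

### 2.1. The minimization problem and its unrolling

Images are real and extended by zero outside $\Omega$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product, and $\|\cdot\|_1$ for the $L^1$ norm. The total variations on $\mathbb R^2$ of the gradient and of the partial derivatives are $|Du|$, $|D_1u|$ and $|D_2u|$. We set
$$
|u|_W=\|Wu\|_{\ell^1},\qquad \mathcal B=\{u\in L^2(\Omega):\ \|u\|_\infty+|Du|\le1\}.
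$$
The set $\mathcal B$ is compact in $L^2$.

By symmetry we may assume that the angles are measured from the $x_2$-axis. With the unitary Fourier transform, the Fourier slice theorem gives
$$
\|Ru\|^2=2\pi\int_{\mathcal C}\frac{|\hat u(\xi)|^2}{|\xi|}\,d\xi,\qquad \mathcal C=\{|\xi_2|\le|\xi_1|\tan\Gamma\}. \tag{2.1}
$$

Let $P_j$ be the operator of averaging over the dyadic squares of $\Omega$ of side $2^{-j}$, which we call squares of level $j$. For $p=4^J$, let $X_p$ be the range of $P_J$. We allow $J=\infty$, with $P_\infty=I$.

Fix $L\ge\|R\|^2$. The output of $N$ layers of ISTA is $u^{(N)}$, where
$$
u^{(0)}=0,\qquad u^{(l+1)}=W^*\mathcal S_{\lambda/L}WP_J\Big(u^{(l)}-\tfrac1LR^*R(u^{(l)}-u^\dagger)\Big)
$$
and $\mathcal S$ denotes soft thresholding. We write $u^{(\infty)}$ for the unique minimizer of $F$ on $X_p$. The factor $\frac12$ in (1.1), which is absent in [3], only rescales $\lambda$.

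By [2, Lemma 2.3], whose proof holds in any Hilbert space, every $v\in X_p$ satisfies
$$
F(u^{(l+1)})\le F(v)+\tfrac L2\big(\|u^{(l)}-v\|^2-\|u^{(l+1)}-v\|^2\big). \tag{2.2}
$$
In particular $F(u^{(l)})$ is nonincreasing, and summation gives
$$
F(u^{(N)})\le F(v)+\frac{L\|v\|^2}{2N},\qquad 1\le N\le\infty. \tag{2.3}
$$

Throughout the paper,
$$
n=\log_2(1/\lambda),\qquad k=\lceil n^{1/4}\rceil,\qquad H=2^k,\qquad j_\lambda=\lceil n/2\rceil .
$$
**We always assume $p\ge1/\lambda$**, that is, $J\ge j_\lambda$. The letters $c,C$ denote positive constants depending only on $\Gamma$, $L$ and objects declared fixed. Unless stated otherwise, $\lambda$ is below a threshold with the same dependence. We often use that, for small $\lambda$, the number $H$ is larger than any fixed power of $n$ and smaller than any fixed positive power of $1/\lambda$.

### 2.2. Haar wavelets in 2D

Let $\psi=\chi_{[0,1/2)}-\chi_{[1/2,1)}$. The Haar basis consists of $\chi_\Omega$ and three functions $\psi_Q^1,\psi_Q^2,\psi_Q^3$ for each dyadic square $Q$. If $Q$ has level $j$, they have modulus $2^j$ on $Q$. They oscillate like $\psi$ in $x_1$, in $x_2$, and in both variables, respectively. We call the superscript the type, and put
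$$
\Sigma_j(u)=\sum_{Q\text{ of level }j}|\langle u,\psi_Q^1\rangle|,\qquad T_j(x)=\operatorname{dist}(2^jx_1,\mathbb Z).
$$
The function $T_j$ has mean $\frac14$, and $T_j-\frac14$ has a primitive in $x_1$ bounded by $2^{-j}$. Since $\psi_Q^1=\chi_Q\partial_1T_j$,
$$
\langle u,\psi_Q^1\rangle=-\int_QT_j\,\partial_1u. \tag{2.4}
$$

**Lemma 2.1.** *Let $u\in L^2(\Omega)$.*

*(a) We have $\|u\|\le|u|_W$ and $\|u-P_ju\|_1\le2^{-j}|u|_W$.*

*(b) At each level, the coefficients of types 1 and 3 together have $\ell^1$ norm at most $|D_1u|$. Moreover, $|P_ju|_W\le Cj|Du|$ for $j\ge1$.*

*(c) We have $\|R(u-P_ju)\|^2\le C2^{-j}\|u-P_ju\|^2$.*

*Proof.* Part (a) follows from orthonormality and from the fact that a wavelet of level $j$ has $L^1$ norm $2^{-j}$. Part (b) follows from (2.4), its analogues for the other types, and $|\int u|\le|Du|$. For (c), every Schwartz function $\varphi$ satisfies
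$$
\|\varphi-P_j\varphi\|_{L^2(\Omega)}^2\le\sum_Q4^j\iint_{Q\times Q}|\varphi(x)-\varphi(y)|^2\,dx\,dy\le C2^{-j}\|\varphi\|_{\dot H^{1/2}}^2 .
$$
By duality, $\|u-P_ju\|_{\dot H^{-1/2}}^2\le C2^{-j}\|u-P_ju\|^2$, and (2.1) concludes the proof. ∎

For $u\in\mathcal B$, the Poincaré inequality gives $\|u-P_ju\|^2\le2\|u-P_ju\|_1\le C2^{-j}$. Hence
$$
\|u-P_{j_\lambda}u\|\le C\lambda^{1/4},\qquad \|R(u-P_{j_\lambda}u)\|^2\le C\lambda,\qquad |P_{j_\lambda}u|_W\le Cn|Du|. \tag{2.5}
$$
In particular, $F(P_{j_\lambda}u^\dagger)\le C\lambda n$ whenever $u^\dagger\in\mathcal B$.

### 2.3. Visible and invisible frequencies

At accuracy $\lambda$, the data determine the Fourier transform on a region slightly larger than $\mathcal C$. The next two lemmas describe this region from the outside and from the inside.

Fix $b\in(0,\frac14]$. We take $b=\frac14$ except in Section 5. Let $\Omega_b=[b,1-b]^2$, and let $\mathcal C^+$ be the set of points within distance $B=25n/b$ of $\mathcal C$. On $\mathcal C^+$ we have
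$$
|\xi_2|\le|\xi_1|\tan\Gamma+B/\cos\Gamma. \tag{2.6}
$$
Define the seminorm
$$
[g]=\Big(\int_{\mathcal C^+}(n^2+\xi_1^2)|\hat g(\xi)|^2d\xi\Big)^{1/2}\le n\|g\|+\|\partial_1g\|.
$$

**Lemma 2.2.** *For every $g\in L^2$ supported in $\Omega_b$ there is $\tilde g\in H_0^1(\Omega)$ with*
$$
\|\tilde g\|_{H^1}\le C[g],\qquad \|R(g-\tilde g)\|\le C\lambda\|g\|.
$$

**Lemma 2.3.** *There is $c_1>0$ such that, with $\mathcal N=\{\xi\notin\mathcal C:|\xi_2|>c_1n\}$, every $d\in L^2(\Omega)$ satisfies*
$$
\int_{\mathbb R^2\setminus\mathcal N}\frac{|\hat d(\xi)|^2}{1+|\xi|^2}\,d\xi\le C\lambda^{-1/2}\|Rd\|^2 .
$$

The proofs use Ehrenpreis cutoffs and Nazarov's uncertainty principle. They are given in Appendices A and B.

## 3. The Haar penalty and directional variation

### 3.1. A lower bound for the penalty

We first show that an image which fits the data pays for its variation in $x_1$ at every level of a long range. Suppose that $u^\dagger\in\mathcal B$ and $F(u)\le\lambda n^2$. Then $d=u-u^\dagger$ satisfies
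$$
|u|_W\le n^2,\qquad \|d\|\le2n^2,\qquad \|Rd\|\le2n\lambda^{1/2}. \tag{3.1}
$$

**Lemma 3.1.** *Let $u^\dagger\in\mathcal B$ and $F(u)\le\lambda n^2$. Let $s$ be a real Schwartz function with $|s|\le1$ and with $\hat s$ supported in $\{|\xi|\le\rho\}$, where $\rho\ge1$. If $2^j\ge n^3\rho$, then*
$$
\tfrac14\langle u,\partial_1s\rangle\le\Sigma_j(u)+\int s\,(T_j-\tfrac14)\,dD_1u^\dagger+\frac Cn+Cn^2\lambda^{1/2}2^{3j/2}\|s\|. \tag{3.2}
$$

*Proof.* Put $\eta=\partial_1\big(s(T_j-\frac14)\big)$ and $E=T_j\partial_1s+(s-P_js)\partial_1T_j$. On $\Omega$,
$$
\tfrac14\partial_1s=(P_js)\,\partial_1T_j+E-\eta .
$$
We pair each term with $u$. The first contributes at most $\Sigma_j(u)$, because $|P_js|\le1$.

On a square $Q$ of level $j$, the function $E$ is the $x_1$-derivative of $(s-P_js)T_j$, which vanishes on the vertical sides of $Q$. Thus $P_jE=0$. Bernstein's inequality gives $|E|\le2\|\nabla s\|_\infty\le2\rho$. By Lemma 2.1(a),
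$$
|\langle u,E\rangle|\le2\rho\,2^{-j}|u|_W\le2/n .
$$

Next, $-\langle u^\dagger,\eta\rangle$ is the integral in (3.2). It remains to estimate $\langle d,\eta\rangle$. We expand
$$
T_j-\tfrac14=\sum_{l\ne0}a_le^{2\pi\mathrm il2^jx_1},\qquad |a_l|\le l^{-2}.
$$
The corresponding term of $\eta$ has norm at most $C2^j\|s\|/|l|$. Its spectrum lies in the disc $\mathcal D_l$ of radius $\rho$ centered at $(2\pi l2^j,0)$. These discs are disjoint and contained in $\mathcal C$. With $d_l=\|\hat d\|_{L^2(\mathcal D_l)}$ we therefore have
$$
\sum_l\frac{d_l^2}{|l|}\le C2^j\|Rd\|^2,\qquad \sum_ld_l^2\le\|d\|^2 .
$$
We apply the Cauchy–Schwarz inequality with the first bound for $|l|\le1/\lambda$ and with the second for $|l|>1/\lambda$. This gives
$$
|\langle d,\eta\rangle|\le C2^j\|s\|\sum_l\frac{d_l}{|l|}\le C2^j\|s\|\big(n^{1/2}2^{j/2}\|Rd\|+\lambda^{1/2}\|d\|\big).
$$
By (3.1), this is bounded by the last term of (3.2). ∎

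To apply the lemma to other test functions, we fix a Schwartz function $\theta\ge0$ with integral one and spectrum in the unit disc. We put $\theta_\rho=\rho^2\theta(\rho\,\cdot)$. In the next three propositions the image is split as
$$
u^\dagger=U+e,\qquad u^\dagger,U,e\in\mathcal B,\qquad U\in C^\infty,\quad \operatorname{supp}U\subset\Omega_{1/4},\quad \|U\|_{C^2}\le H, \tag{3.3}
$$
and the test function satisfies
$$
s\in C_c^\infty(\Omega),\qquad |s|\le1,\qquad \|s\|_{C^2}\le H. \tag{3.4}
$$

**Proposition 3.2.** *Assume (3.3), (3.4) and $F(u)\le\lambda n^2$. Then*
$$
\langle u,\partial_1s\rangle\le\frac{12}{n-15k}\,|u|_W+|De|+\frac Cn .
$$

*Proof.* Let $\tilde s=s*\theta_{H^2}$. Then $|\tilde s|\le1$, $\|\tilde s\|\le1$ and $\|\partial_1(\tilde s-s)\|_\infty\le C/H$. Replacing $s$ by $\tilde s$ changes the left-hand side by at most $Cn^2/H$.

Apply Lemma 3.1 to $\tilde s$ for $4k\le j\le n/3-k$. The last term of (3.2) is at most $Cn^2H^{-3/2}$. In the integral, $e$ contributes at most $\frac14|De|$. After an integration by parts, $U$ contributes at most
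$$
2^{-j}\|\partial_1(\tilde s\,\partial_1U)\|_1\le CH^{-2}.
$$
Hence $\langle u,\partial_1s\rangle\le4\Sigma_j(u)+|De|+C/n$. We conclude by averaging over these levels, of which there are at least $n/3-5k$. ∎

### 3.2. A matching upper bound

The same constant $12$ is attained by a competitor, even after a nearly invisible function has been subtracted from the image. Consider $z(x)=\beta(x_1)g(x_2)$ supported in $\Omega_{1/4}$. Here $\beta$ is smooth, and $g$ is constant on the dyadic intervals of length $1/\mu$ for a power of two $\mu\le H$. We call $z$ an *admissible streak* if
$$
\max_{0\le l\le2}\|\partial_1^lz\|_\infty\le H,\qquad \|\partial_1z\|_1\le1,\qquad \mu\|z\|_1\le n,\qquad [z]\le n^{-2}.
$$

**Proposition 3.3.** *Assume (3.3), and let $z$ be an admissible streak. There is $v\in X_p$ with $\|v\|\le\|U\|+\|e\|+\|z\|+Cn^{-2}$ and*
$$
F(v)\le\lambda\Big(\frac n{12}\|\partial_1(U-z)\|_1+\mu\|z\|_1+Cn|De|+Ck\Big).
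$$

*Proof.* Let $\Pi$ be the operator of averaging in $x_2$ alone over the dyadic intervals of length $2^{-3k}$. Put
$$
V=\Pi U-z=\Pi(U-z),\qquad G=U-V=(U-\Pi U)+z .
$$
Both functions are supported in $\Omega_{1/4}$. Moreover,
$$
[G]\le2^{-3k}\big(n\|\partial_2U\|+\|\partial_1\partial_2U\|\big)+[z]\le2n^{-2}.
$$
Take $\tilde G$ from Lemma 2.2. Let $j_1=\lceil n/3\rceil+k\le j_\lambda$, and define
$$
v=P_{j_1}(V+\tilde G)+P_{j_\lambda}e .
$$
The bound on $\|v\|$ is immediate.

For the data term we write
$$
u^\dagger-v=(G-\tilde G)+(V-P_{j_1}V)+(\tilde G-P_{j_1}\tilde G)+(e-P_{j_\lambda}e).
$$
On each square of level $j_1$, the function $V$ does not depend on $x_2$. Thus $\|V-P_{j_1}V\|\le C2^{-j_1}H$. Lemmas 2.1(c) and 2.2, together with (2.5), give
$$
\|R(u^\dagger-v)\|^2\le C\big(\lambda^2H^2+8^{-j_1}H^2+8^{-j_1}+\lambda\big)\le C\lambda .
$$

For the penalty, Lemma 2.1(b) gives $|P_{j_1}\tilde G|_W\le C$ and $|P_{j_\lambda}e|_W\le Cn|De|$. We split the coefficients of $V$ at level $3k$.

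Below that level they are the coefficients of $P_{3k}U-P_{3k}z$. Those of $U$, and those of types 1 and 3 of $z$, contribute at most $Ck$. The type 2 coefficients of $z$ vanish when $2^j\ge\mu$, and otherwise have $\ell^1$ norm at most $2^j\|z\|_1$ at level $j$. Together with the coefficient of $\chi_\Omega$, they contribute at most $\mu\|z\|_1$.

For $3k\le j<j_1$, only type 1 occurs. By (2.4) and an integration by parts,
$$
\Sigma_j(V)\le\int T_j|\partial_1V|\le\tfrac14\|\partial_1V\|_1+2^{-j}\|\partial_1^2V\|_1\le\tfrac14\|\partial_1(U-z)\|_1+C2^{-j}H .
$$
There are at most $n/3$ such levels, and the claim follows. ∎

The two propositions turn a saving in the penalty into a lower bound for the error. We measure the saving by
$$
\mathcal G(U,z)=\|\partial_1U\|_1-\|\partial_1(U-z)\|_1-\frac{12\mu}{n}\|z\|_1 .
$$

**Proposition 3.4.** *Assume (3.3), (3.4) and $s\,\partial_1U=-|\partial_1U|$. Let $z$ be an admissible streak, and let $v$ be given by Proposition 3.3. If $F(u)\le F(v)+\lambda\Delta$ with $0\le\Delta\le n^{3/2}$, then*
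$$
\|u-u^\dagger\|\;\|\widehat{\partial_1s}\|_{L^2(\mathcal N)}\ge\mathcal G(U,z)-C\Big(|De|+n^{-3/4}+\frac\Delta n\Big).
$$

*Proof.* Write $\mathcal G=\mathcal G(U,z)$ and $\vartheta=|De|+n^{-3/4}+\Delta/n$. By Proposition 3.3, $F(u)\le\lambda n^2$ and
$$
\frac{12}n|u|_W\le\|\partial_1U\|_1-\mathcal G+C\vartheta .
$$
Here $\|\partial_1U\|_1-\mathcal G\le14$, and $n/(n-15k)=1+O(n^{-3/4})$. Proposition 3.2 therefore yields
$$
\langle u,\partial_1s\rangle\le\|\partial_1U\|_1-\mathcal G+C\vartheta .
$$
On the other hand, $\langle u^\dagger,\partial_1s\rangle\ge\|\partial_1U\|_1-|De|$. So $d=u-u^\dagger$ satisfies $-\langle d,\partial_1s\rangle\ge\mathcal G-C\vartheta$.

By Lemma 2.3 and (3.1), the frequencies outside $\mathcal N$ contribute at most $CHn\lambda^{1/4}\le1/n$ to this product. The Cauchy–Schwarz inequality on $\mathcal N$ completes the proof. ∎

### 3.3. A working example

We now exhibit a texture and a streak with a positive saving. Put $C_1=200/\cos\Gamma$ and $a=1/(1000C_1)$. Let $\mu_\lambda$ be the power of two in $[C_1n,2C_1n)$. We fix three profiles.

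1. *An asymmetric tooth.* Let $\tau\in C_c^\infty(0,1)$, where $\tau'$ is a nonnegative bump of height at most one and integral $\frac34$, followed by a negative bump with disjoint support. Then $\|\tau'\|_1=\frac32$, whereas $\int_0^1|\tau'-1|=1$.

2. *A horizontal envelope.* Let $\beta\in C_c^\infty(\frac12,\frac12+a)$, where $\beta'$ is the difference of two nonnegative bumps with disjoint supports and $\|\beta'\|_1=1$. Then $\|\beta\|_1\le a$.

3. *A vertical profile.* Take a nonzero, smooth, real, even, $2\pi$-periodic function vanishing on $[-1,1]$. Let $\gamma$ be the step function whose value on $[m,m+1)$ is its $m$-th Fourier coefficient. Then $\gamma$ decays faster than any power, and $\hat\gamma=0$ on $[-1,1]$. Keep finitely many steps, and approximate each by a smooth bump of the same sign supported in its interior. After an integer translation and a normalization of both functions, we obtain $K\in\mathbb N$ and $\kappa\in C_c^\infty(0,K)$ with $\|\kappa\|_1=1$ and $\|\kappa-\gamma\|_1\le0.1$.

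For each of $\tau'$, $\beta'$ and $\kappa$, the positive and negative sets have disjoint closures. We choose smooth functions $\sigma_\tau,\sigma_\beta,\sigma_\kappa$ bounded by one, equal to $1$ near the first closure and to $-1$ near the second. We take them compactly supported in $(0,1)$, $(\frac12,\frac12+a)$ and $(0,K)$, respectively. We then extend $\sigma_\tau$ with period one.

Let $\mu$ be a power of two. Let $\nu\ge\mu^2$, $M\ge1$ and $y$ be integers with $\mu/3\le y<y+MK\le2\mu/3$, and put $h=M/\mu$. For a function $\varphi$ on $\mathbb R$, write
$$
\varphi^\#(x_2)=\sum_{m=0}^{M-1}\varphi(\mu x_2-y-mK).
$$
With $\phi_\nu(x_1)=\nu^{-1}\sum_{m\in\mathbb Z}\beta'(m/\nu)\,\tau(\nu x_1-m)$, define
$$
\begin{aligned}
f(x)&=\phi_\nu(x_1)\,\kappa^\#(x_2),\\
z(x)&=\beta(x_1)\,\big(\chi_{[1/4,3/4]}\gamma^\#\big)(x_2),\\
s(x)&=-\sigma_\tau(\nu x_1)\,\sigma_\beta(x_1)\,\sigma_\kappa^\#(x_2).
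\end{aligned} \tag{3.5}
$$
The texture $f$ has amplitude $O(1/\nu)$, while the streak $z$ carries no such small factor.

**Lemma 3.5.** *The following hold for all sufficiently large $\mu$, with constants independent of $\mu,\nu,M,y$.*

*(i) The functions $f$ and $s$ are supported in $\Omega_{1/4}\cap\{y<\mu x_2<y+MK\}$. We have $\|f\|_{C^l}\le C\nu^{l-1}$ for $l=0,1,2$, and hence $|Df|\le Ch$. Moreover, $|s|\le1$, $\|s\|_{C^2}\le C\nu^2$ and $s\,\partial_1f=-|\partial_1f|$.*

*(ii) We have $\|\widehat{\partial_1s}\|_{L^2(\mathcal N)}\le Ch^{1/2}\min(1,\mu/n)$.*

*(iii) If $\mu=\mu_\lambda$, then $\|z\|^2\le Ch$ and $\mathcal G(f,z)\ge h/4$. Furthermore, $Az$ is an admissible streak whenever $0<A\le\mu$ and $A\|\partial_1f\|_1\le1$.*

*Proof.* (i) The bounds follow from (3.5). On $[m/\nu,(m+1)/\nu]$ we have
$$
\phi_\nu'(x_1)=\beta'(m/\nu)\,\tau'(\nu x_1-m). \tag{3.6}
$$
If $\nu$ is large and $\beta'(m/\nu)\ne0$, then $\sigma_\beta$ equals the sign of $\beta'(m/\nu)$ on this whole interval. This proves the sign identity.

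(ii) Write $\sigma_\tau=\bar\sigma+\Theta'$, with $\bar\sigma$ constant and $\Theta$ smooth and periodic. Then
$$
\big(\sigma_\tau(\nu\,\cdot)\sigma_\beta\big)'=G_0+\nu^{-1}G_1'',
$$
where
$$
G_0=\bar\sigma\sigma_\beta'-\nu^{-1}\big(\Theta(\nu\,\cdot)\sigma_\beta'\big)',\qquad G_1=\Theta(\nu\,\cdot)\sigma_\beta .
$$
Both are bounded in $L^2$ uniformly in $\nu$. On $\mathcal N$ we have $|\xi_1|\le C|\xi_2|$. Hence
$$
\|\widehat{\partial_1s}\|_{L^2(\mathcal N)}\le C\,\big\|(1+\nu^{-1}\xi_2^2)\,\widehat{\sigma_\kappa^\#}\big\|_{L^2(|\xi_2|>c_1n)} .
$$
For $l\le3$, the $l$-th derivative of $\sigma_\kappa^\#$ has norm at most $C\mu^lh^{1/2}$. Since $\nu\ge\mu^2$, the right-hand side is at most $Ch^{1/2}$. Inserting the factor $|\xi_2|/(c_1n)\ge1$ shows that it is also at most $Ch^{1/2}\mu/n$.

(iii) By (3.6) and Riemann sums, $\|\phi_\nu'\|_1\to\frac32$ and $\|\phi_\nu'-\beta'\|_1\to1$ as $\nu\to\infty$. Put $g=\chi_{[1/4,3/4]}\gamma^\#$. Then $\|\kappa^\#\|_1=h$, $\|\kappa^\#-g\|_1\le0.1h$ and $\|g\|_\infty\le C$. For large $\nu$ we obtain
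$$
\|\partial_1f\|_1\ge1.45h,\qquad \|\partial_1(f-z)\|_1\le1.15h,
$$
$$
\|\partial_1z\|_1\le1.1h,\qquad \frac{12\mu}n\|z\|_1\le24C_1\cdot1.1ah\le0.03h .
$$
These inequalities give all the assertions except the bound on $[Az]$.

The Fourier transform of $\gamma^\#$ vanishes on $[-\mu,\mu]$. Outside $[\frac14,\frac34]$, each argument of $\gamma$ in the sum $\gamma^\#$ has modulus at least $\mu/12$. The rapid decay of $\gamma$ thus gives
$$
\|\hat g\|_{L^2(-\mu,\mu)}\le\|g-\gamma^\#\|\le C\mu^{-5}.
$$
So the region $|\xi_2|\le\mu$ contributes at most $Cn^{-4}$ to $[z]$. In the rest of $\mathcal C^+$, (2.6) and $B/\cos\Gamma\le\mu/2$ force $|\xi_1|\ge c\mu$. There the rapid decay of $\hat\beta$ gives the same bound. Hence $[Az]\le Cn^{-3}\le n^{-2}$. ∎

## 4. Divergence and critical depth: theoretical results

### 4.1. An image that no regularization parameter recovers

We place one texture at each scale, so that every small $\lambda$ finds a texture adapted to it.

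**Theorem 4.1.** *Fix $\Gamma\in(0,\pi/2)$ and $r\in[1,2)$. There are $c,\lambda_0>0$ and an image $u^\dagger\in\mathcal B$ with the following properties. The image is compactly supported in $\Omega$, and belongs to $W^{1,r}$ and to $C^\alpha$ for every $\alpha<1$. For all $\lambda\le\lambda_0$, $1/\lambda\le p\le\infty$ and $1/\lambda\le N\le\infty$,*
$$
\|u^{(N)}-u^\dagger\|\ge c\,\frac{\big(\log(1/\lambda)\big)^{1/r-1/2}}{\big(\log\log(1/\lambda)\big)^2}. \tag{4.1}
$$
*The same bound holds for every $u\in L^2(\Omega)$ with $F(u)\le\min_{X_p}F+\lambda$.*

*Proof.* For $m\ge m_0$, let $f_m,z_m,s_m$ be given by (3.5) with
$$
\mu=2^m,\qquad \nu=2^{m^2},\qquad M=1,\qquad y=2^{m-1}+K .
$$
The functions $f_m$ and $s_m$ are supported in the strip $K2^{-m}<x_2-\frac12<2K2^{-m}$. These strips are disjoint. Define
$$
u^\dagger=\sum_{m\ge m_0}A_mf_m,\qquad A_m=\frac{2^{m/r}}{m^2},\qquad \epsilon_m=2^{-m}A_m .
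$$
By Lemma 3.5(i) and interpolation,
$$
\|\nabla(A_mf_m)\|_{L^r}\le Cm^{-2},\qquad |D(A_mf_m)|\le C\epsilon_m,\qquad \|A_mf_m\|_{C^\alpha}\le C2^{m-(1-\alpha)m^2}.
$$
So $u^\dagger$ has the stated regularity. We fix $m_0$ so large that Lemma 3.5 applies for all $m\ge m_0$ and every subsum of the series lies in $\mathcal B$.

Given $\lambda$, let $2^i=\mu_\lambda$. Then $\epsilon_i$ is comparable to $n^{1/r-1}(\log n)^{-2}$. We apply Proposition 3.4 with
$$
U=\sum_{m_0\le m\le i^3}A_mf_m,\qquad e=u^\dagger-U,\qquad s=\sum_{m_0\le m\le i^3}s_m,\qquad z=A_iz_i .
$$
The $C^2$ norms of $U$ and $s$ are at most $C2^{2i^6}$. This is less than $H$, because $i=O(\log n)$. Thus (3.3) and (3.4) hold. Since the strips are disjoint, Lemma 3.5 shows that $s\,\partial_1U=-|\partial_1U|$, that $z$ is admissible, and that
$$
\mathcal G(U,z)\ge A_i\,\mathcal G(f_i,z_i)\ge\epsilon_i/4 .
$$
It also gives
$$
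\|\widehat{\partial_1s}\|_{L^2(\mathcal N)}\le C\sum_m2^{-m/2}\min(1,2^m/n)\le Cn^{-1/2}.
$$

It remains to check that the three error terms in Proposition 3.4 are $o(\epsilon_i)$. First,
$$
|De|\le C\sum_{m>i^3}\epsilon_m\le C2^{-i(1-1/r)}i^{-3}=C\epsilon_i/i .
$$
Second, $n^{-3/4}=o(\epsilon_i)$, since $r<2$. Third, by (2.3), every $u$ covered by the theorem satisfies $F(u)\le F(v)+\lambda\Delta$ with
$$
\Delta=1+L\|v\|^2\le C(1+A_i^22^{-i})\le C(1+\epsilon_i^2n).
$$
Thus $\Delta\le n^{3/2}$ and $\Delta/n=o(\epsilon_i)$.

We conclude that $\|u-u^\dagger\|\ge c\,\epsilon_i\sqrt n$, which is (4.1). ∎

**Remark 4.2.** On some square, $u^\dagger$ is smooth and $\partial_1u^\dagger$ is bounded away from zero. By (2.4), $\Sigma_j(u^\dagger)\ge c$ for all large $j$. Hence $|u^\dagger|_W=\infty$ and $\|u^\dagger-P_ju^\dagger\|\ge c2^{-j}$.

For any $\lambda_1>0$, the minimizers with $\lambda\ge\lambda_1$ lie in a ball $\{|u|_W\le C/\lambda_1\}$. This ball is closed in $L^2$ and does not contain $u^\dagger$. Combining this with (4.1), we get
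$$
\inf_{\lambda>0,\ p\ge1/\lambda}\|u^{(\infty)}-u^\dagger\|>0 .
$$
So even a parameter choice rule that knows $u^\dagger$ cannot make these minimizers converge to it.

We now return to the noisy and fully discrete setting of [3]. Let $\mathbb P_q$ be an orthogonal projection in the data space.

**Corollary 4.3.** *Let $u^\dagger$ be the image of Theorem 4.1, and fix $c_0,c_p,c_q>0$. Suppose that $\lambda=c_0\delta$ and*
$$
\|m^\delta-Ru^\dagger\|\le\delta,\qquad \|u^\dagger-P_Ju^\dagger\|\le c_p\delta,\qquad \|(I-\mathbb P_q)R\|\le c_q\delta .
$$
*For small $\delta$, every minimizer $u_\delta$ on $X_p$ of $\frac12\|\mathbb P_q(Ru-m^\delta)\|^2+\lambda|u|_W$ satisfies the bound (4.1). In particular, $\|u_\delta-u^\dagger\|\to\infty$ as $\delta\to0$.*

*Proof.* By Remark 4.2, the condition on $J$ forces $p\ge c\lambda^{-2}\ge1/\lambda$. For any $u$,
$$
\big|\,\|\mathbb P_q(Ru-m^\delta)\|-\|R(u-u^\dagger)\|\,\big|\le C\lambda(1+\|u\|).
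$$
Comparison with $P_{j_\lambda}u^\dagger$ shows that both functionals have minimum at most $C\lambda n$. So $u_\delta$ and $u^{(\infty)}$ have norm $O(n)$ and residuals $O(\sqrt{\lambda n})$. At these two points, the functionals therefore differ by $O((\lambda n)^{3/2})$. It follows that $F(u_\delta)\le F(u^{(\infty)})+\lambda$, and Theorem 4.1 applies. ∎

### 4.2. The critical depth

We turn to the worst-case error of the $N$-layer network. Put
$$
\mathcal E(\lambda,p,N)=\sup_{u^\dagger\in\mathcal B}\|u^{(N)}-u^\dagger\|,\qquad t=\min(1,N\lambda)\,\log_2(1/\lambda).
$$

**Theorem 4.4.** *Fix $\Gamma\in(0,\pi/2)$ and $t_0\in(0,1]$. There are $c,C,\lambda_0>0$ such that the following hold for $\lambda\le\lambda_0$, $1/\lambda\le p\le\infty$ and $1\le N\le\infty$.*

*(a) If $t\ge t_0$, then $\mathcal E\ge c\sqrt t$.*

*(b) If $t\ge t_0$, and either $N\le1/\lambda$ or $p\le\lambda^{-3/2}$, then $\mathcal E\le C\sqrt t$.*

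*(c) Along any sequence of such parameters with $\lambda\to0$ and $N\to\infty$,*
$$
\mathcal E\to0\quad\Longleftrightarrow\quad N\lambda\log(1/\lambda)\to0 .
$$

*Proof.* (a) Use (3.5) with
$$
\mu=\mu_\lambda,\qquad \nu=\mu^2,\qquad y=3\mu/8,\qquad M=\lceil t_0n/(Kt)\rceil .
$$
This is allowed, since $MK\le n+K\le\mu/4$. As $t\le n$, we have $c/t\le h\le C/t$.

Let $A=\varepsilon t$ with $\varepsilon\in(0,1)$, and take $u^\dagger=U=Af$ and $e=0$. For small $\varepsilon$, Lemma 3.5 shows that (3.3) and (3.4) hold and that $Az$ is admissible. The corresponding competitor satisfies $\|v\|^2\le C(A^2h+n^{-4})$. Since $N\ge t/(n\lambda)$, inequality (2.3) gives $F(u^{(N)})\le F(v)+\lambda\Delta$ with
$$
\frac\Delta n=\frac{L\|v\|^2}{2t}\le C\varepsilon Ah+Cn^{-4}.
$$
Proposition 3.4 and Lemma 3.5 now yield
$$
Ch^{1/2}\|u^{(N)}-u^\dagger\|\ge\tfrac14Ah-C\varepsilon Ah-Cn^{-3/4},
$$
with constants independent of $\varepsilon$. Note that $Ah\ge c\varepsilon$. We fix $\varepsilon$ small, and then $\lambda_0$ small, so that the right-hand side is at least $Ah/8$. This gives $\|u^{(N)}-u^\dagger\|\ge cAh^{1/2}\ge c\sqrt t$.

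(b) Let $v_0=P_{j_\lambda}u^\dagger$. Summing (2.2) and using $F(v_0)\le C\lambda n$, we find for $l\le N<\infty$ that
$$
\|u^{(N)}-v_0\|^2\le\|u^{(l)}-v_0\|^2+CN\lambda n. \tag{4.2}
$$
The choice $l=0$ settles the case $N\le1/\lambda$.

Now let $N>1/\lambda$ and $p\le\lambda^{-3/2}$, so that $t=n$. Put $u=u^{(\infty)}$. By (2.2), $\|u^{(N)}-u\|\le\|u\|$. Since $|u|_W\le Cn$, it suffices to prove that every Haar coefficient of $u$ is bounded by $C$. Indeed, this implies $\|u\|^2\le Cn$.

Let $\psi_I\in X_p$ be a basis function of level $i$, with $i=0$ for $\chi_\Omega$. Then $i\le3n/4$. With $D=\lceil n\rceil$, define
$$
\varphi(x)=\psi_I(x)-\frac1D\sum_{m=1}^D\psi_I(x_1-m2^{-i},x_2).
$$
Each translate either is another basis function or vanishes on $\Omega$. Therefore
$$
|\langle u,\varphi-\psi_I\rangle|\le|u|_W/D\le C .
$$

The primitive $s_0(x)=\int_{-\infty}^{x_1}\varphi(x_1',x_2)\,dx_1'$ is bounded by $2$ and supported in $D+1$ squares of side $2^{-i}$. Let $\rho=2^iH$ and $s=\pm\frac12s_0*\theta_\rho$. Then $|s|\le1$ and $\|s\|\le Cn2^{-i}$. From $\|\psi_I(\cdot-x)-\psi_I\|^2\le C2^i|x|$ we also obtain
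$$
\|2\partial_1s\mp\varphi\|\le CH^{-1/2}.
$$

Apply Lemma 3.1 for $i+2k\le j\le i+n/20$. The integral in (3.2) is at most $\frac14$. The last term is at most
$$
Cn^3\,2^{-n/2+i/2+3n/40}\le Cn^3\,2^{-n/20}.
$$
There are at least $n/40$ such levels, so one of them has $\Sigma_j(u)\le C$. Hence $\langle u,\partial_1s\rangle\le C$ for both signs. Since $\|u\|H^{-1/2}\le1$, we get $|\langle u,\varphi\rangle|\le C$, and so $|\langle u,\psi_I\rangle|\le C$.

(c) If $N\lambda n$ does not tend to zero, then (a) applies along a subsequence with a suitable $t_0$.

Suppose instead that $N\lambda n\to0$. For fixed $l$, the maps $u^\dagger\mapsto u^{(l)}$ are $l$-Lipschitz. As $\lambda\to0$ and $p\to\infty$, they converge pointwise to the Landweber iterate $u^\dagger-(I-R^*R/L)^lu^\dagger$. The convergence is therefore uniform on the compact set $\mathcal B$. By (4.2) and (2.5),
$$
\limsup\mathcal E\le\sup_{u^\dagger\in\mathcal B}\|(I-R^*R/L)^lu^\dagger\| .
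$$
Since $R$ is injective and $\mathcal B$ is compact, the right-hand side tends to zero as $l\to\infty$. ∎

With $r=1$, the single image of Theorem 4.1 attains the worst-case growth in Theorem 4.4(b) up to the factor $(\log n)^2$.

**Remark 4.5.** The proof of (a) uses only $t_0\le t\le n$ and $N\ge t/(n\lambda)$. Running it with $t=t_0=1$ and small $\varepsilon$ produces images with Lipschitz constant at most one. So, whenever $N\lambda n\ge1$, the worst-case error stays bounded away from zero even on the $1$-Lipschitz images in $\mathcal B$.

**Remark 4.6.** The missing wedge is essential. For $v\in X_p$, a fixed fraction of $\|\hat v\|^2$ lies in $[-\pi2^J,\pi2^J]^2$. If $\Gamma=\pi/2$, then (2.1) gives $\|v\|^2\le Cp^{1/2}\|Rv\|^2$. Apply this to $u^{(\infty)}-P_{j_\lambda}u^\dagger$, with $u^\dagger\in\mathcal B$ and $1/\lambda\le p\le\lambda^{-3/2}$. We obtain $\|u^{(\infty)}-u^\dagger\|^2\le Cn\lambda^{1/4}$, so with complete data the error decays polynomially.

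## 5. The particular case of ellipses

The images of Section 4 contain fine textures. For an ellipse, the building block of the data set in [3], a streak placed at the top of the boundary still excludes every Hölder rate.

**Theorem 5.1.** *Fix $\Gamma\in(0,\pi/2)$, and let $u^\dagger$ be the indicator function of a fixed closed ellipse contained in $\Omega$. There are $c,\lambda_0>0$ such that, for $\lambda\le\lambda_0$ and $1/\lambda\le p\le\infty$,*
$$
\|u^{(\infty)}-u^\dagger\|\ge c\,\big(\log(1/\lambda)\big)^{-3/2}.
$$

*Proof.* Fix $b$ so that the ellipse lies in the interior of $\Omega_b$, and write $u=u^{(\infty)}$. Since $u^\dagger$ is a multiple of an element of $\mathcal B$, (2.5) gives $\|R(u-u^\dagger)\|^2\le C\lambda n$. Choose $h=2^{-i}$ in $[\frac12\varepsilon^2n^{-2},\varepsilon^2n^{-2}]$, where the small constant $\varepsilon$ will be fixed below. Until then, constants do not depend on $\varepsilon$.

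Let $y_0$ be the height of the top of the ellipse. Pick $y\in h\mathbb Z$ with $h\le y_0-y<2h$. To the right of the top, the boundary passes from height $y+\frac34h$ to height $y+\frac14h$ over an interval of length comparable to $\sqrt h$. This interval contains a union $I$ of consecutive dyadic intervals of length $h$, whose total length $w$ is also comparable to $\sqrt h$. For small $\varepsilon$ we have $w\le1/n$. Let $\mathcal Q$ be the family of the $w/h$ squares of level $i$ in $I\times[y,y+h]$. Then
$$
\langle u^\dagger,\psi_Q^2\rangle\ge h/4\qquad(Q\in\mathcal Q). \tag{5.1}
$$

Fix $\beta_0\in C_c^\infty(0,1)$ with $0\le\beta_0\le1$ and $\int\beta_0\ge\frac34$. Put
$$
z(x)=\beta_0\Big(\frac{x_1-\min I}{w}\Big)\,\psi\Big(\frac{x_2-y}{h}\Big).
$$
Since $\psi$ has mean zero, $|\hat z(\xi)|\le Cwh^2|\xi_2|\,|\hat\beta_0(w\xi_1)|$. By (2.6),
$$
[z]^2\le Cw^2h^4\int(n+|\xi_1|)^5|\hat\beta_0(w\xi_1)|^2d\xi_1\le Ch^4w^{-4}\le Ch^2 .
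$$
Take $\tilde z$ from Lemma 2.2, and let $v=P_{j_\lambda}(z-\tilde z)$. On squares of level $j_\lambda$, the function $z$ does not depend on $x_2$, and $\|\partial_1z\|\le C$. Lemmas 2.1(c) and 2.2 therefore give $\|Rv\|\le C\lambda^{3/4}$.

The function $z$ has mean zero. Its type 2 coefficients vanish, except for $z_Q=\langle z,\psi_Q^2\rangle$ with $Q\in\mathcal Q$. These satisfy $0\le z_Q\le h$ and $\sum z_Q\ge\frac34w$. Since $\|\partial_1z\|_1+\|\tilde z\|_{H^1}\le Ch$, Lemma 2.1(b) gives
$$
\Big|v-\sum_{Q\in\mathcal Q}z_Q\psi_Q^2\Big|_W\le Cnh\le C\varepsilon w .
$$

Let $\mathcal Q_-$ be the set of $Q\in\mathcal Q$ with $\langle u,\psi_Q^2\rangle\le0$. Suppose that it contains at most a quarter of the squares of $\mathcal Q$. Then $\sum_{\mathcal Q_-}z_Q\le w/4$. The one-sided derivative of $F$ at $u$ in the direction $-v$ is at most
$$
\|R(u-u^\dagger)\|\,\|Rv\|+\lambda\Big(-\sum_{\mathcal Q}z_Q+2\sum_{\mathcal Q_-}z_Q+C\varepsilon w\Big)\le C\lambda^{5/4}n^{1/2}-\lambda w\big(\tfrac14-C\varepsilon\big).
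$$
Fix $\varepsilon$ so that $C\varepsilon\le\frac18$. For small $\lambda$ the derivative is negative, which contradicts the minimality of $u$.

So $\mathcal Q_-$ contains more than $w/(4h)$ squares. By (5.1),
$$
\|u-u^\dagger\|^2\ge\frac w{4h}\cdot\frac{h^2}{16}\ge ch^{3/2}\ge cn^{-3}. \qquad ∎
$$

## 6. Conclusions

In the Haar basis, the convergence theorem behind ΨDONet does not extend from sparse images to images of bounded variation, at any rate. The minimizers can diverge for a fixed Hölder continuous image with exact data. For $p\ge1/\lambda$ and $N\to\infty$, unrolled ISTA converges uniformly on $\mathcal B$ precisely when $N=o\big(1/(\lambda\log(1/\lambda))\big)$. An analysis of learned networks on this class therefore needs a reference other than the Haar minimizer, and ISTA stopped before this depth is one such reference.

Several questions remain open. When $N>1/\lambda$ and $p>\lambda^{-3/2}$, our arguments give only $c\sqrt n\le\mathcal E\le Cn$. We have not treated $p<1/\lambda$. For ellipses we proved only a lower bound, and we do not know whether a piecewise $C^2$ image with finitely many $C^2$ edges can produce divergence. Finally, our construction uses the fact that Haar wavelets have a single vanishing moment, and it does not apply to smoother wavelets.

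## Appendix A. Proof of Lemma 2.2

We use a cutoff of Ehrenpreis type; see [13, Section 1.4]. Let $D=\lceil n\rceil$. Let $\zeta$ be the convolution of $\chi_{\Omega_{b/2}}$ with $D$ copies of the uniform probability density on $[-\frac b{4D},\frac b{4D}]^2$. Then $\zeta=1$ on $\Omega_b$, the support of $\zeta$ lies in $\Omega_{b/4}$, and $0\le\zeta\le1$. Moreover,
$$
\|\nabla\zeta\|_\infty\le Cn,\qquad |\hat\zeta(\xi)|\le\Big(\frac{4\sqrt2\,D}{b|\xi|}\Big)^D .
$$
For $|\xi|=B$ and $n\ge10$, the fraction is at most $\frac14$. Therefore
$$
\int_{|\xi|\ge B}|\hat\zeta|\le CB^24^{-D}\le C\lambda .
$$

Split $g=g_1+g_2$, where $\hat g_1=\chi_{\mathcal C^+}\hat g$, and put $\tilde g=\zeta g_1$. This function is real and belongs to $H_0^1(\Omega)$. By (2.6),
$$
\|\tilde g\|_{H^1}\le Cn\|g_1\|+\|\nabla g_1\|\le C[g].
$$

Since $\zeta g=g$, we have $g-\tilde g=\zeta g_2$. The spectrum of $g_2$ is at distance at least $B$ from $\mathcal C$. On $\mathcal C$, the convolution $\hat\zeta*\hat g_2$ thus involves only the values of $\hat\zeta$ on $\{|\xi|\ge B\}$. Young's inequality and $\|\hat g\|_\infty\le\|g\|$ give
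$$
\|\widehat{\zeta g_2}\|_{L^2(\mathcal C)}+\|\widehat{\zeta g_2}\|_{L^\infty(\mathcal C)}\le C\lambda\|g\| .
$$
We conclude by using in (2.1) the first bound for $|\xi|\ge1$ and the second for $|\xi|<1$. ∎

## Appendix B. Proof of Lemma 2.3

Nazarov's inequality [15] provides an absolute constant $C_0$ with the following property. For $g\in L^2(\mathbb R)$ and sets $S,S'\subset\mathbb R$ of finite measure,
$$
\|g\|^2\le C_0e^{C_0|S||S'|}\Big(\int_{\mathbb R\setminus S}|g|^2+\int_{\mathbb R\setminus S'}|\hat g|^2\Big).
$$

The integral over $\mathcal C$ is bounded by $C\|Rd\|^2$, by (2.1). So we only need to consider the strip $|\xi_2|\le c_1n$.

Fix such a $\xi_2$. Take the Fourier transform of $d$ in $x_2$ at this frequency, and convolve it in $x_1$ with $e^{-x_1}\chi_{[0,1]}(x_1)$. The resulting function $g$ is supported in $S=[0,2]$. Moreover, $|\hat g(\xi_1)|^2$ is comparable, with absolute constants, to $|\hat d(\xi)|^2/(1+\xi_1^2)$. With $S'=\{|\xi_1|\le c_1n/\tan\Gamma\}$, we get
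$$
\int_{\mathbb R}\frac{|\hat d(\xi)|^2}{1+\xi_1^2}\,d\xi_1\le Ce^{4C_0c_1n/\tan\Gamma}\int_{\mathbb R\setminus S'}\frac{|\hat d(\xi)|^2}{1+\xi_1^2}\,d\xi_1 .
$$
The points $\xi$ on the right lie in $\mathcal C$, where $(1+\xi_1^2)^{-1}\le C/|\xi|$. We choose $c_1$ so that the exponential is at most $2^{n/2}=\lambda^{-1/2}$. Integrating in $\xi_2$ and using (2.1) completes the proof. ∎
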